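# Tight Additive Approximation of Stochastic Capacity Expansion with Fixed Charges and Bounded Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-stage stochastic capacity expansion with fixed charges and time-varying bounds on expansions. For a class of random instances with $n$ periods, Ahmed and Sahinidis gave a heuristic whose optimality gap is almost surely $o(n)$. We replace this by worst-case bounds for every scenario tree and every feasible demand pattern, assuming non-negative costs and positive, finite expansion bounds. Let $F_i$ be the expected cost of the most expensive single full expansion of facility $i$ along a scenario. Let $\rho_i$ be the ratio of the facility's largest to its smallest expansion bound. A one-pass rounding of the linear programming relaxation has gap at most $\sum_i(1+\ln\rho_i)F_i$. For a fixed number of facilities and bounded $\rho_i$, a second polynomial-time scheme has gap at most $\sum_iF_i-(1-\epsilon)\max_iF_i$, for any $\epsilon\in(0,1]$. Unless $\mathcal P=\mathcal{NP}$, the first coefficient cannot be lowered when the number of facilities is unrestricted, and the second bound is optimal up to $\epsilon$ for two or more facilities with non-constant expansion bounds. In the probability model of Ahmed and Sahinidis, the gap of the rounding is almost surely $O(1)$, provided that the acquisition costs are bounded or the trees are built from a fixed number of sample paths.

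## 1 Introduction

A capacity plan must say when to enlarge each facility, and by how much, before future demands and prices are known. Set-up charges favor a few large expansions, while uncertainty favors waiting. A model that captures both effects on a scenario tree has binary variables in every stage. It is therefore useful to know how close to the optimum an efficient method can be guaranteed to come.

One line of research solves such models exactly. Ahmed, King & Parija (2003) used a lot-sizing reformulation within branch and bound, and Singh, Philpott & Wood (2009) used Dantzig–Wolfe decomposition. These methods have no polynomial bound on their running time.

Ahmed & Sahinidis (2003) proposed an approximation scheme for the model with fixed charges and bounded expansions. It solves the linear programming (LP) relaxation, moves capacity to earlier periods in each scenario, and then restores non-anticipativity. Their main result (Theorem 4.6) is that the optimality gap divided by the number $n$ of periods tends to zero almost surely, under distributional assumptions on costs and demands.

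Sharper bounds were later obtained for models in which any number of identical units can be bought at a linear price. Huang & Ahmed (2009) fixed the LP allocation, solved one totally unimodular subproblem per resource, and used duality to bound the gap by first-period unit prices. Taghavi & Huang (2015) extended this to networks with spot capacity. Yu & Shen (2024) treated a risk-averse objective and bounded the gap by the cost of maintaining one unit of each resource over the horizon. These analyses do not cover fixed charges with unequal expansion bounds, where the single-facility subproblem already contains the knapsack problem. Fully polynomial approximation schemes are known for single-item capacitated lot sizing (van Hoesel & Wagelmans 2001) and for classes of stochastic dynamic programs (Halman et al. 2014, Halman & Nannicini 2019), but they require a scalar state.

In this paper, we return to the model of Ahmed & Sahinidis (2003) and determine the additive error attainable in polynomial time. Costs are non-negative, and expansion bounds are positive and finite. Let $F_i$ be the expectation, over scenarios, of the largest cost of one full expansion of facility $i$. Let $\rho_i$ be the ratio of its largest to its smallest expansion bound. We prove the following.

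- A new rounding scheme exceeds the LP value by at most $\sum_i(1+\ln\rho_i)F_i$ on every feasible instance. We also find the exact worst-case coefficient for each horizon (Theorem 3.4).
- The gap of this scheme is almost surely $O(1)$, in place of $o(n)$, under weaker distributional assumptions than those of Ahmed and Sahinidis. When acquisition costs are unbounded, this statement requires a fixed number of sample paths (Theorem 4.2).
- For a fixed number of facilities and bounded $\rho_i$, the gap $\sum_iF_i-(1-\epsilon)\max_iF_i$ is attainable in polynomial time (Theorem 5.3).
- Unless $\mathcal P=\mathcal{NP}$, the coefficient $1+\ln\rho$ is optimal for an unrestricted number of facilities (Theorem 6.2). For any fixed number $m\ge2$ of facilities and any ratio $\rho>1$, a gap below $\sum_iF_i-\max_iF_i$ cannot be guaranteed (Theorem 6.3).

Both hardness results use a single scenario. Thus an explicitly given scenario tree does not worsen the best additive guarantee.

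Section 2 states the model. Section 3 develops the rounding scheme, and Section 4 analyzes it on random instances. Section 5 treats a fixed number of facilities, and Section 6 proves the hardness results.

## 2 Problem Statement

We write the model of Ahmed & Sahinidis (2003) with one set of variables per node of the scenario tree, so that non-anticipativity holds automatically.

The tree has $N$ nodes in $n$ layers, one layer per period. We write $u\preceq v$ if $u$ lies on the path from the root to $v$, including $u=v$. The parent of $v$ is $v^-$. A scenario $s$ is a root-to-leaf path and has probability $p^s>0$. The probability of node $v$ is $p_v=\sum_{s\ni v}p^s$. The remaining notation is as follows.

**Sets:**

- $\mathcal I=\{1,\dots,m\}$ and $\mathcal J$: facilities and products;
- $\mathcal I_j$ and $\mathcal J_i$: facilities that can make product $j$, and products that facility $i$ can make.

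**Parameters:**

- $\alpha_{iv},\beta_{iv}\ge0$: variable and fixed acquisition costs;
- $\delta_{ijv}\ge0$ and $\mu_{ij}>0$: allocation costs and yields;
- $d_{jv}\ge0$ and $X_{i0}\ge0$: demands and initial capacities;
- $U_{iv}\in[\underline U_i,\overline U_i]$: expansion bounds, where $0<\underline U_i\le\overline U_i<\infty$.

**Variables:**

- $X_{iv}$, $Y_{iv}$, $W_{ijv}$: capacity added, set-up indicator, and capacity allocated.

The problem is

$$
\text{(SCAP)}:\quad \min\ \sum_v p_v\sum_{i\in\mathcal I}\Big(\alpha_{iv}X_{iv}+\beta_{iv}Y_{iv}+\sum_{j\in\mathcal J_i}\delta_{ijv}W_{ijv}\Big)
$$

subject to, for all $i$, $j$ and $v$,

$$0\le X_{iv}\le U_{iv}Y_{iv},\qquad Y_{iv}\in\{0,1\},\tag{1}$$

$$\sum_{j\in\mathcal J_i}W_{ijv}\le X_{i0}+\sum_{u\preceq v}X_{iu},\tag{2}$$

$$\sum_{i\in\mathcal I_j}\mu_{ij}W_{ijv}=d_{jv},\qquad W_{ijv}\ge0.\tag{3}$$

In the original model $U_{iv}$ depends only on $i$ and the period. We allow it to depend on the node. All instances are assumed feasible. In statements about running time, the data are rational and the tree is part of the input.

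Let $z^{IP}$ and $z^{LP}$ be the optimal values of (SCAP) and its LP relaxation. Define

$$
F_{iv}=\alpha_{iv}U_{iv}+\beta_{iv},\qquad c_{iv}=\frac{F_{iv}}{U_{iv}},\qquad F_i=\sum_s p^s\max_{v\in s}F_{iv},\qquad \rho_i=\frac{\overline U_i}{\underline U_i}.
$$

Thus $F_{iv}$ is the cost of a full expansion at $v$, and $c_{iv}$ is its cost per unit. Note that $F_i\le\max_vF_{iv}$.

## 3 A Rounding Scheme

The scheme has two phases:

I. Solve the LP relaxation and keep its allocation.

II. For each facility, pass once down the tree. Replace each partial expansion by a full one, unless the excess capacity already bought allows it to be omitted.

Fixing the LP allocation and pricing the excess by single-facility dual variables are ideas of Huang & Ahmed (2009). Carrying a rounding error forward is also familiar, for example from sum-up rounding in optimal control (Sager, Bock & Diehl 2012). Our analysis adds a charging argument that assigns the whole loss to the nodes where the bound of a partial expansion reaches a new maximum.

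### 3.1 Phase I: Solving the relaxation

Let $(\overline X,\overline Y,\overline W)$ be an optimal LP solution. Since $\beta\ge0$, we may take $\overline Y_{iv}=\overline X_{iv}/U_{iv}$. Fix a facility $i$ and put $r_v=\sum_{j\in\mathcal J_i}\overline W_{ijv}-X_{i0}$. We omit the subscript $i$ from node quantities when no confusion can arise. Call a node $v$ *fractional* if $0<\overline X_v<U_v$.

**Lemma 3.1** *There are numbers $\lambda_v\ge0$ such that, with $\Lambda_u=\sum_{v\succeq u}\lambda_v$:*

*(a) if $\lambda_v>0$, then $\sum_{u\preceq v}\overline X_u=r_v$;*

*(b) if $\overline X_u<U_u$, then $\Lambda_u\le p_uc_u$;*

*(c) if $u$ is fractional, then $\Lambda_u=p_uc_u$.*

*Proof:* The vector $(\overline X_u)$ is optimal for

$$\min\Big\{\sum_u p_uc_uX_u:\ \sum_{u\preceq v}X_u\ge r_v,\ \ 0\le X_v\le U_v\ \text{ for all }v\Big\},$$

since a better vector would improve the LP solution. Let $\lambda$ be optimal dual multipliers of the covering constraints. The reduced cost of $X_u$ is $p_uc_u-\Lambda_u$, and (a)–(c) follow from complementary slackness. □

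The multipliers are used only in the analysis.

### 3.2 Phase II: Rounding with carried excess

Process parents before children, and maintain an excess $e_v$, with $e_{v^-}=0$ at the root. At node $v$:

1. If $v$ is not fractional, set $\widehat X_v=\overline X_v$.
2. If $v$ is fractional, set $\widehat X_v=0$ when $e_{v^-}\ge\overline X_v$, and set $\widehat X_v=U_v$ otherwise.
3. Set $\widehat Y_v=\widehat X_v/U_v$ and $e_v=e_{v^-}+\widehat X_v-\overline X_v$.

Doing this for every facility takes $O(mN)$ arithmetic operations. The scheme returns $(\widehat X,\widehat Y,\overline W)$, whose cost we denote by $z^H$.

Let $M_v$ be the largest $U_u$ over fractional nodes $u\preceq v$. Set $M_v=0$ if there is no such node, and set $M_{v^-}=0$ at the root.

**Lemma 3.2** *We have $0\le e_v\le M_v$ at every node, and the returned solution is feasible for* (SCAP).

*Proof:* We use induction down the tree. At a non-fractional node, neither $e$ nor $M$ changes. If a fractional expansion is omitted, then $0\le e_v\le e_{v^-}\le M_v$. If it is made in full, then $0\le e_{v^-}<\overline X_v<U_v$, so $0<e_v<U_v\le M_v$.

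Since $e_v=\sum_{u\preceq v}(\widehat X_u-\overline X_u)\ge0$, constraint (2) is preserved. Constraint (1) holds because $\widehat X_v\in\{0,U_v\}$, and (3) is unchanged. □

Both solutions satisfy $Y=X/U$. Hence

$$z^H-z^{LP}=\sum_{i\in\mathcal I}\Delta_i,\qquad\text{where}\quad \Delta_i=\sum_u p_uc_{iu}(\widehat X_{iu}-\overline X_{iu}).\tag{4}$$

Call $u$ a *record* if $M_u>M_{u^-}$. A record is fractional and has $M_u=U_u$.

**Proposition 3.3** *For each facility $i$,*

$$\Delta_i=\sum_v\lambda_ve_v\le\sum_{u\text{ record}}p_uF_{iu}\Big(1-\frac{M_{u^-}}{M_u}\Big).$$

*Proof:* The vectors $\widehat X$ and $\overline X$ differ only at fractional nodes. By Lemma 3.1(c),

$$\Delta_i=\sum_u\Lambda_u(\widehat X_u-\overline X_u)=\sum_v\lambda_v\sum_{u\preceq v}(\widehat X_u-\overline X_u)=\sum_v\lambda_ve_v.$$

By Lemma 3.2 and the identity $M_v=\sum_{u\preceq v}(M_u-M_{u^-})$,

$$\sum_v\lambda_ve_v\le\sum_v\lambda_vM_v=\sum_u\Lambda_u(M_u-M_{u^-}).$$

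Only records contribute to the last sum. At a record, $\Lambda_u=p_uc_u=p_uF_{iu}/M_u$. □

Define $g_1(\rho)=1$ and, for $n\ge2$,

$$g_n(\rho)=1+(n-1)\big(1-\rho^{-1/(n-1)}\big).$$

Since $1-\exp(-x)\le x$, we have $g_n(\rho)\le1+\ln\rho$. Moreover, $g_n(\rho)\to1+\ln\rho$ as $n\to\infty$.

**Theorem 3.4** *For every feasible instance of* (SCAP),

$$z^H-z^{IP}\le z^H-z^{LP}\le\sum_{i\in\mathcal I}g_n(\rho_i)F_i\le\sum_{i\in\mathcal I}(1+\ln\rho_i)F_i .$$

*For every $n$ and $\rho\ge1$, the coefficient $g_n(\rho)$ is the smallest possible, even as a bound on $z^{IP}-z^{LP}$.*

*Proof:* Fix $i$ and a scenario $s$ that contains a record. Let $u_1\prec\dots\prec u_k$ be its records. Put $y_l=U_{u_{l-1}}/U_{u_l}$ for $2\le l\le k$, and $y_l=1$ for $k<l\le n$. Then $\prod_{l=2}^ny_l\ge1/\rho_i$. The arithmetic–geometric mean inequality gives

$$\sum_{u\in s,\ u\text{ record}}\Big(1-\frac{M_{u^-}}{M_u}\Big)=1+\sum_{l=2}^n(1-y_l)\le g_n(\rho_i).$$

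Substituting $p_u=\sum_{s\ni u}p^s$ in Proposition 3.3 yields $\Delta_i\le g_n(\rho_i)F_i$. The upper bound now follows from (4).

For tightness, take one facility, one product and one scenario, with $\alpha=\delta=X_{10}=0$ and $\beta=\mu=1$. Let $U_1=1$ and $U_t=\rho^{(t-1)/(n-1)}$ for $t\ge2$. Let $d_t=\xi+\sum_{\tau<t}U_\tau$, where $0<\xi\le1$. An expansion is needed in every period, so $z^{IP}=n$. The LP solution $X_1=\xi$, $X_t=U_{t-1}$ for $t\ge2$ costs $\xi+n-g_n(\rho)$. Thus $z^{IP}-z^{LP}\ge g_n(\rho)-\xi$, while $F_1=1$. □

The following example shows that a change of algorithm is needed for such a bound.

**Example.** Take one facility, product and scenario, with $n=2k$, $\alpha=\delta=X_{10}=0$, $U_t=\mu=1$, $\beta_t=(n+1-t)/n$ and $d_t=t/2$. The unique LP optimum adds $1/2$ in every period. The shifting heuristic of Ahmed & Sahinidis (2003) expands in periods $1,\dots,k$, whereas Phase II expands in the odd periods. The gap of the shifting heuristic is therefore at least

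$$\sum_{l=1}^k(\beta_l-\beta_{2l-1})=\frac{n-2}{8}.$$

By Theorem 3.4, the gap of Phase II is at most $1$. □

## 4 Probabilistic Analysis

We now consider a sequence of feasible instances indexed by the horizon $n$. The sets $\mathcal I$ and $\mathcal J$, the yields, and the intervals $[\underline U_i,\overline U_i]$ are fixed.

We call the trees *sampled* if there are $P$ infinite sample paths of the data, with $P$ independent of $n$, such that the following holds. At every node of period $t$, each demand and each acquisition cost is at most the largest period-$t$ value of that parameter on the $P$ paths. The branching structure and the probabilities may depend arbitrarily on $n$ and on the samples. We consider two conditions.

**(C1)** The costs $\alpha_{iv}$ and $\beta_{iv}$ are bounded uniformly in $v$ and $n$. Trees and demands are arbitrary.

**(C2)** The trees are sampled. On each sample path, each of the sequences $\{\alpha_{it}\}$ and $\{\beta_{it}\}$ is either i.i.d. or bounded by a constant, and $d_{jt}/t\to0$ with probability 1 (w.p. 1) for every $j$.

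Ahmed & Sahinidis (2003) use three distributions. Their (D2) has bounded costs and falls under (C1). In their (D1) and (D3), each cost sequence is bounded or i.i.d. with finite second moment, and the same is true of each demand sequence. An i.i.d. sequence with finite mean is $o(t)$ w.p. 1 by the Borel–Cantelli lemma. Hence (D1) and (D3), with sampled trees, fall under (C2).

Their proof takes limits one sample path at a time and does not specify how the number of paths may depend on $n$. In (C2) we take this number to be fixed. Condition (C2) requires no moments of the costs.

Under (C2), $F_i$ may grow with $n$, so we need a second bound on the loss.

**Lemma 4.1** *Fix a facility $i$ and $\kappa\ge0$, and call $u$ cheap if $c_{iu}\le\kappa$. Suppose that, for every node $v$, either all nodes $u\preceq v$ are cheap, or*

$$\sum_{u\preceq v,\ u\text{ cheap}}U_{iu}>\sum_{j\in\mathcal J_i}\frac{d_{jv}}{\mu_{ij}}.\tag{5}$$

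*Then $\Delta_i\le\kappa\overline U_i$.*

*Proof:* Call $u$ *open* if it is cheap and $\overline X_u<U_u$. We claim that, whenever $\lambda_ve_v>0$, some $u\preceq v$ is open.

Since $e_v>0$, some $u\preceq v$ is fractional. This proves the claim when all nodes $u\preceq v$ are cheap. Otherwise (5) holds. By Lemma 3.1(a) and (3),

$$\sum_{u\preceq v}\overline X_u=r_v\le\sum_{j\in\mathcal J_i}d_{jv}/\mu_{ij},$$

so some cheap $u\preceq v$ has $\overline X_u<U_u$. The claim follows.

Let $\mathcal A$ be the set of open nodes with no open proper ancestor. Each scenario meets $\mathcal A$ at most once, so $\sum_{u\in\mathcal A}p_u\le1$. By Proposition 3.3, Lemma 3.2 and Lemma 3.1(b),

$$\Delta_i=\sum_v\lambda_ve_v\le\overline U_i\sum_{u\in\mathcal A}\Lambda_u\le\overline U_i\sum_{u\in\mathcal A}p_uc_u\le\kappa\overline U_i.\qquad\square$$

**Theorem 4.2** *Under* (C1) *or* (C2),

$$\sup_n\,(z_n^H-z_n^{IP})\le\sup_n\,(z_n^H-z_n^{LP})<\infty\qquad\text{w.p. 1.}$$

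*Proof:* Under (C1), each $F_i$ is bounded in $n$, and Theorem 3.4 applies.

Assume (C2) and fix $i$. There are $2P$ sampled cost sequences for this facility. By the strong law of large numbers, there is a constant $K$ such that, w.p. 1, the terms exceeding $K$ have limiting frequency at most $1/(4P)$ in each sequence. Call period $t$ *good* if none of its $2P$ terms exceeds $K$. Good periods have lower density at least $1/2$. Every node in a good period has $c_{iv}\le K':=K+K/\underline U_i$.

Let $\alpha_t^*$, $\beta_t^*$ and $d_{jt}^*$ denote maxima over the sample paths. Then $D_t=\sum_{j\in\mathcal J_i}d^*_{jt}/\mu_{ij}$ is $o(t)$ w.p. 1. Hence, w.p. 1, there is a finite $t_0$ such that

$$\underline U_i\cdot|\{\tau\le t:\tau\text{ is good}\}|>D_t\qquad\text{for all }t\ge t_0 .$$

Let $\kappa$ be the larger of $K'$ and $\max_{t\le t_0}(\alpha_t^*+\beta_t^*/\underline U_i)$. This number does not depend on $n$. In every instance, all nodes up to period $t_0$ are cheap, and all later nodes satisfy (5). Lemma 4.1 gives $\Delta_i\le\kappa\overline U_i$ for every $n$. Summing over $i$ completes the proof. □

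The next result uses Assumptions 4.7 and 4.8 of Ahmed & Sahinidis (2003), under which they showed that the relative error of their heuristic tends to zero.

**Corollary 4.3** *Assume* (C1) *or* (C2). *Suppose also that all $\delta_{ijv}/\mu_{ij}\ge1$, and that at each node some demand is at least $1$. Then $(z_n^H-z_n^{IP})/z_n^{IP}=O(1/n)$ w.p. 1.*

*Proof:* By (3), the allocation cost at node $v$ is at least $\sum_jd_{jv}\ge1$. Hence $z_n^{IP}\ge\sum_vp_v=n$. Apply Theorem 4.2. □

Theorem 3.4 also gives a rate outside (C1) and (C2). By Jensen's inequality, $F_i\le(\sum_vp_vF_{iv}^2)^{1/2}$. The gap is therefore $O(\sqrt n)$ on any sequence of trees whose acquisition costs have uniformly bounded second moments in each period under the tree probabilities.

## 5 A Scheme for a Fixed Number of Facilities

By Theorem 3.4, the logarithm cannot be removed from a comparison with $z^{LP}$. For fixed $m$, we remove it by comparing directly with $z^{IP}$. We also make the loss of the most expensive facility arbitrarily small. The capacity of that facility is tracked exactly, and the other capacities are tracked on a grid.

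Number the facilities so that $F_1=\max_iF_i$. We may assume $F_1>0$, since otherwise Theorem 3.4 gives an optimal solution. For $0<\epsilon\le1$, set

$$\rho=\max_i\rho_i,\quad L=\Big\lceil\frac{2mn}{\epsilon}\Big\rceil,\quad h_i=\frac{\underline U_i}{L},\quad \eta=\frac{\epsilon F_1}{4N},\quad \overline K_{iv}=X_{i0}+\sum_{u\preceq v}U_{iu}.$$

Let $f_{iv}(0)=0$ and $f_{iv}(x)=\alpha_{iv}x+\beta_{iv}$ for $x>0$. For $K\in\mathbb R^m$, let $Q_v(K)$ be the least allocation cost at $v$ subject to (3) and $\sum_jW_{ijv}\le K_i$ for all $i$. Set $Q_v(K)=\infty$ if there is no such allocation. The function $Q_v$ is non-increasing in each coordinate.

### 5.1 Restricting the plans to a grid

A *grid plan* chooses, at each node $v$, an integer $\ell_v\in[0,L]$ and integers $k_{iv}\in[0,\lceil U_{iv}/h_i\rceil]$ for $i\ge2$. It buys

$$X_{1v}=\ell_vU_{1v}/L,\qquad X_{iv}=(U_{iv}-k_{iv}h_i)^+\quad(i\ge2),$$

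where $(\cdot)^+=\max(\cdot,0)$. It is *credited* with the capacities

$$K_{1v}=X_{10}+\sum_{u\preceq v}X_{1u},\qquad K_{iv}=\overline K_{iv}-h_i\sum_{u\preceq v}k_{iu}\quad(i\ge2).$$

Its *value* is $\sum_vp_v\big(\sum_if_{iv}(X_{iv})+Q_v(K_{1v},\dots,K_{mv})\big)$. Credited capacity never exceeds installed capacity. Hence a grid plan of finite value gives a feasible solution of (SCAP) whose cost is that value.

**Lemma 5.1** *Some grid plan has value at most $z^{IP}+\sum_{i\ge2}F_i+\epsilon F_1/2$.*

*Proof:* Let $X^*$ be the purchases of an optimal solution. Take $\ell_v=\lceil LX^*_{1v}/U_{1v}\rceil$. This adds no set-up, lowers no capacity, and raises the cost at $v$ by at most $F_{1v}/L$.

For $i\ge2$, call $v$ *idle* if $X^*_{iv}=0$. The credited capacity changes at $v$ by $U_{iv}-k_{iv}h_i$. Choose $k_{iv}$ as follows.

- If $v$ is not idle, take $k_{iv}=\lfloor(U_{iv}-X^*_{iv})/h_i\rfloor$. The credited change lies in $[X^*_{iv},X^*_{iv}+h_i)$. The extra cost is at most $\alpha_{iv}h_i\le F_{iv}/L$.
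- If $v$ is idle and has no idle proper ancestor, take $k_{iv}=0$. The credited change is $U_{iv}\ge Lh_i\ge nh_i$. The extra cost is $F_{iv}$.
- At any other idle node, take $k_{iv}=\lceil U_{iv}/h_i\rceil$. Nothing is bought, and the credited change exceeds $-h_i$.

On any path, the nodes of the third kind lose less than $nh_i$ in total. They are preceded by a node of the second kind, which gains at least $nh_i$. Thus the credited capacities are everywhere at least the capacities of $X^*$, and allocation costs do not rise.

For each $i\ge2$, a scenario contains at most one node of the second kind. The expected extra cost is therefore at most

$$\sum_{i\ge2}F_i+\frac nL\sum_{i}F_i\le\sum_{i\ge2}F_i+\frac{\epsilon F_1}{2}.\qquad\square$$

### 5.2 Optimizing over grid plans

We round costs and store value functions by their jump points. This device is standard in approximation schemes (Ibarra & Kim 1975, van Hoesel & Wagelmans 2001, Halman et al. 2014). Here allocation costs may be arbitrarily large compared with $F_1$, so we first subtract a state-dependent lower bound.

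**Proposition 5.2** *For fixed $m$, a grid plan whose value is within $\epsilon F_1/2$ of the minimum can be found in time polynomial in the input length, $\rho$ and $1/\epsilon$.*

*Proof:* On entering node $v$, the state consists of the capacity $x\in[0,\overline K_{1v}-U_{1v}]$ of facility 1 and the vector $\sigma=(\sum_{u\prec v}k_{iu})_{i\ge2}$. There are at most $(n(L\rho+1))^{m-1}$ vectors $\sigma$, and at most $(L+1)(L\rho+2)^{m-1}$ actions $(\ell,k)$. Define the rounded costs

$$\phi_v(\ell)=\Big\lceil\frac{p_v}{\eta}f_{1v}(\ell U_{1v}/L)\Big\rceil,$$

$$\psi_v(\sigma,k,y)=\Big\lceil\frac{p_v}{\eta}\Big(\sum_{i\ge2}f_{iv}\big((U_{iv}-k_ih_i)^+\big)+Q_v\big(y,(\overline K_{iv}-h_i(\sigma_i+k_i))_{i\ge2}\big)\Big)\Big\rceil .$$

For any plan of finite value, $\eta$ times its total rounded cost exceeds its value by an amount between $0$ and $2N\eta=\epsilon F_1/2$. It therefore suffices to minimize the rounded cost exactly.

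Write $x_\ell=x+\ell U_{1v}/L$, and let $w$ range over the children of $v$. The least rounded cost in the subtree of $v$ satisfies

$$V_v(\sigma,x)=\min_{\ell,k}\Big\{\phi_v(\ell)+\psi_v(\sigma,k,x_\ell)+\sum_wV_w(\sigma+k,x_\ell)\Big\}.$$

*A lower bound.* If facility 1 receives its maximum capacity free of charge, the recursion becomes

$$B_v(\sigma)=\min_kB_v(\sigma,k),\qquad B_v(\sigma,k)=\psi_v(\sigma,k,\overline K_{1v})+\sum_wB_w(\sigma+k).$$

These numbers can be computed with polynomially many linear programs. Since $\psi_v$ is non-increasing in $y$, induction gives $V_v(\sigma,x)\ge B_v(\sigma)$. States and actions with infinite $B$ lead to infinite cost and are discarded.

At the root $o$, Lemma 5.1 shows that $B_o(0)$ is finite. Taking $\ell_v=L$ at every node gives

$$V_o(0,X_{10})\le B_o(0)+\Gamma,\qquad\text{where}\quad\Gamma=\sum_v\phi_v(L)\le N+\frac{nF_1}{\eta}=N+\frac{4nN}{\epsilon}.\tag{6}$$

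*Truncation.* Put $\langle a\rangle=\min\{a,\Gamma+1\}$, and define

$$E_v(\sigma,x)=\langle V_v(\sigma,x)-B_v(\sigma)\rangle,\qquad \chi_v(\sigma,k,y)=\langle\psi_v(\sigma,k,y)-\psi_v(\sigma,k,\overline K_{1v})\rangle ,$$

where $0\le y\le\overline K_{1v}$. For $a,b\ge0$ we have $\langle a+b\rangle=\langle\langle a\rangle+\langle b\rangle\rangle$. Consequently,

$$E_v(\sigma,x)=\min_{\ell,k}\Big\langle\phi_v(\ell)+\big(B_v(\sigma,k)-B_v(\sigma)\big)+\chi_v(\sigma,k,x_\ell)+\sum_wE_w(\sigma+k,x_\ell)\Big\rangle,\tag{7}$$

because every summand is non-negative.

*Computation.* For an integer $b\in[0,\Gamma]$, the set of $y\in[0,\overline K_{1v}]$ with $\chi_v(\sigma,k,y)\le b$ is a closed interval ending at $\overline K_{1v}$. Its left endpoint is the value of a linear program in $y$ and the allocation variables. Thus $\chi_v(\sigma,k,\cdot)$ is a non-increasing, right-continuous step function with values in $\{0,\dots,\Gamma+1\}$, and its jumps can be found in polynomial time.

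By (7) and induction from the leaves, $E_v(\sigma,\cdot)$ is a step function of the same kind. In particular, it has at most $\Gamma+1$ jumps. Each jump is a shifted jump of one of the polynomially many functions on the right of (7). Evaluating (7) at these candidates and at $x=0$ determines the function.

Every jump point is the value of one of the linear programs above, minus a sum of at most $n$ numbers of the form $\ell U_{1u}/L$. Every finite $B$ is a sum of at most $N$ rounded costs. All numbers therefore have polynomial encoding length.

Finally, (6) gives $E_o(0,X_{10})\le\Gamma$. Hence no truncation is active in a minimizing term of (7) at the root, nor, inductively, at its descendants. Following the minimizers down the tree gives a plan of least rounded cost. □

Lemma 5.1 and Proposition 5.2 together prove the main result of this section.

**Theorem 5.3** *Let the number $m$ of facilities be fixed. For every feasible instance of* (SCAP) *and every $\epsilon\in(0,1]$, a feasible solution of cost $z^G$ satisfying*

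$$z^G-z^{IP}\le\sum_{i\in\mathcal I}F_i-(1-\epsilon)\max_{i\in\mathcal I}F_i$$

*can be computed in time polynomial in the input length, $\max_i\rho_i$ and $1/\epsilon$.*

## 6 Limits of Polynomial-Time Approximation

All instances in this section have one scenario, unit yields, no initial capacity, and $\alpha=\delta=0$. Demands that are not specified are zero.

### 6.1 An unrestricted number of facilities

We use the following result. The vertices of the hypergraph carry non-negative weights summing to $1$, which are equal in the unweighted case. A set of vertices is *independent* if it contains no edge.

**Lemma 6.1 (Guruswami & Lee 2018)** *Fix integers $q,k\ge2$ and $\xi>0$. Given a $qk$-uniform hypergraph, it is $\mathcal{NP}$-hard to distinguish between the following cases.*

*(Yes) The vertices can be colored with $k$ colors so that every edge contains at least $q-1$ vertices of each color.*

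*(No) Every independent set has weight at most $\xi$.*

Our reduction places a version of the tight instance of Theorem 3.4 at every vertex. In the Yes case, the color classes can jointly imitate the fractional solution. In the No case, each set-up must be paid at almost every facility.

**Theorem 6.2** *Fix a rational $\rho\ge1$ and $\epsilon\in(0,1)$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds, for every feasible instance of* (SCAP) *with expansion bounds in $[1,\rho]$, a solution of cost at most*

$$z^{IP}+(1+\ln\rho-\epsilon)\sum_{i\in\mathcal I}F_i .$$

*Proof:* Put $u_0=0$, and choose rationals $1=u_1<\dots<u_T\le\rho$ such that

$$\gamma:=\sum_{l=1}^T\Big(1-\frac{u_{l-1}}{u_l}\Big)>1+\ln\rho-\frac\epsilon2 .$$

For $\rho=1$, take $T=1$. For $\rho>1$, take a fine partition of $[1,\rho]$, so that the terms with $l\ge2$ form a Riemann sum for $\int_1^\rho du/u$.

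Choose an integer $q\ge2$ such that $3T/(q-1)\le\epsilon/2$ and $qu_{l-1}<(q-1)u_l$ for all $l$. Define

$$b_l=\Big\lfloor\frac{q^2u_{l-1}}{(q-1)u_l}\Big\rfloor+1 .$$

Then

$$b_l\le q,\qquad (q-1)b_lu_l>q^2u_{l-1},\qquad \frac{b_l}{q}\le\frac{u_{l-1}}{u_l}+\frac{2}{q-1}.\tag{8}$$

*Construction.* Take a hypergraph from Lemma 6.1 with $k=q$ and $\xi=1/q$, and let $w_i$ be its vertex weights. Create a facility for each vertex and a product for each edge. A product can be made by the $q^2$ vertices of its edge.

The horizon has $T$ blocks. Block $l$ starts with a *paid* period, in which facility $i$ has expansion bound $u_l$ and fixed charge $w_i$. It continues with one *free* period for each edge, in which all bounds are $1$ and all charges are zero. In the free period of edge $j$ in block $l$, product $j$ has demand

$$q^2\nu+(q-1)\sum_{l'\le l}b_{l'}u_{l'},\tag{9}$$

where $\nu$ counts the free periods up to and including this one. Buying all available capacity is feasible, since $b_l\le q$. Also, $\sum_iF_i=\sum_iw_i=1$.

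*Yes case.* Buy all free capacity. In paid period $l$, fully expand the facilities in the $b_l$ lightest color classes. Each edge then gains at least $(q-1)b_lu_l$ in that period, so all demands are met. By (8),

$$z^{IP}\le\sum_l\frac{b_l}{q}\le T-\gamma+\frac{2T}{q-1}.$$

*No case.* Suppose that no vertex of edge $j$ expands in paid period $l$. In the free period of $j$ in that block, the edge has total capacity at most $q^2\nu+q^2\sum_{l'\le l}u_{l'-1}$. By (8), this is less than (9). Hence, in any feasible solution, the facilities that do not expand in a given paid period form an independent set. It follows that $z^{IP}\ge T-T/q$.

The two bounds differ by at least $\gamma-3T/(q-1)>1+\ln\rho-\epsilon$. An algorithm with the stated guarantee would therefore distinguish the two cases. □

### 6.2 A fixed number of facilities

The next reduction makes every pair of facilities solve the same instance of PARTITION. If that instance has no solution, at least one facility in each pair needs an additional set-up.

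**Theorem 6.3** *Fix $m\ge2$, a rational $\rho>1$, and positive rationals $F_1,\dots,F_m$. Consider feasible instances of* (SCAP) *with $m$ facilities, these values of $F_i$, and expansion bounds in $[1,\rho]$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm always finds a solution of cost strictly less than*

$$z^{IP}+\sum_{i\in\mathcal I}F_i-\max_{i\in\mathcal I}F_i .$$

*This holds even for a fixed set of products and time-invariant costs.*

*Proof:* Given positive integers $a_1,\dots,a_R$ with even sum $2A$, it is $\mathcal{NP}$-complete to decide whether some subset has sum $A$ (Garey & Johnson 1979).

*Construction.* Each facility has a private product, and each pair of facilities has a joint product. Facility $i$ has fixed charge $F_i$ in every period.

The horizon has $\Pi=\binom m2$ blocks, one for each pair. A block has $R$ rounds, and a round consists of an *early* period followed by a *late* period. Number all rounds consecutively as $g=1,\dots,G$, where $G=\Pi R$. Set

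$$\zeta=\frac{\min\{\rho-1,\,1/4\}}{G^2},\qquad u_g=1+g\zeta,\qquad H_g=\sum_{g'=1}^{g}u_{g'},\qquad \theta_l=\frac\zeta2(A+1)^{l-\Pi-1}.$$

Write $S_l=A\sum_{l'=1}^{l}\theta_{l'}$, with $H_0=S_0=0$. Summing the geometric series gives

$$S_{l-1}<\theta_l\quad(1\le l\le\Pi),\qquad S_\Pi<\zeta/2.\tag{10}$$

Suppose that round $g$ is the $r$th round of block $l$. In its early period, the two facilities of block $l$ have expansion bound $u_g-\theta_la_r$. All other bounds in the round equal $u_g$. Since $\theta_la_r\le2S_\Pi<\zeta$, every bound lies in $[1,1+G\zeta]\subseteq[1,\rho]$. The demands in the round are as follows.

- In the early period, the joint product of the pair has demand $2H_{g-1}+1/2$.
- In the late period, each private product has demand $g$ if $r<R$, and demand $H_g-S_l$ if $r=R$.

By (10), $g\le H_g-S_l\le H_g$. Buying all available capacity is feasible, and the construction has polynomial size.

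*If a subset with sum $A$ exists.* Let each facility make one full expansion per round. In each block, one member of the pair expands early in the rounds indexed by the subset. The other member expands early in the remaining rounds. All other expansions are late.

After round $g$ in block $l$, every facility has capacity at least $H_g-S_l$, which meets its private demand. In the early period of round $g$, the pair has total capacity at least $2H_{g-1}-2S_\Pi+1>2H_{g-1}+1/2$. Hence $z^{IP}\le G\sum_iF_i$.

*If no such subset exists.* Consider any feasible solution. Any $g-1$ expansions provide capacity at most $(g-1)(1+G\zeta)<g$. Therefore each facility makes its $g$th expansion no later than round $g$, and makes at least $G$ expansions in total.

Call a facility *lean* if it makes exactly $G$ expansions. Suppose that, for some $g$, a lean facility makes its $g$th expansion before round $g$. Its final capacity is then at most $H_G-\zeta<H_G-S_\Pi$, which is infeasible. So a lean facility expands exactly once in each round.

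Suppose that two facilities are lean, and let $l$ be their block. Before round $g$, their total capacity is at most $2H_{g-1}$. The joint demand thus forces at least one of them to expand early in each round of block $l$. Their two sets of early rounds cover $\{1,\dots,R\}$, so the numbers $a_r$ in one of these sets sum to at least $A$. No subset has sum $A$, so this sum is at least $A+1$. After the last round $g$ of the block, the corresponding facility has capacity at most

$$H_g-(A+1)\theta_l<H_g-A\theta_l-S_{l-1}=H_g-S_l,$$

by (10). This violates its private demand.

Hence at most one facility is lean, and every feasible solution costs at least

$$G\sum_iF_i+\sum_iF_i-\max_iF_i .$$

An algorithm with the stated guarantee would therefore decide PARTITION. □

To summarize, suppose that all $F_i$ equal $F$ and that the expansion bounds vary within a fixed ratio $\rho>1$. Assuming $\mathcal P\ne\mathcal{NP}$, the threshold for polynomial-time additive approximation is $(m-1)F$ when $m\ge2$ is fixed. It is $(1+\ln\rho)F$ per facility when $m$ is part of the input.
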